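\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\title{A Short Proof of Linear Convergence for Block Coordinate Descent\\
in Bregman-Regularized Inverse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Bao, Li and Yang that inexact block coordinate descent (IBCD) converges linearly for inverse optimal transport with Bregman regularization. Every block step minimizes a quadratic model, so it can be compared with a small step toward the solution. Adding three such comparisons yields an explicit contraction factor, valid from the first iteration. No error bound or external convergence theorem is needed. Like the original proof, ours uses Lipschitz continuity of the gradient on the initial sublevel set. We show by example that this property must be counted among the hypotheses.
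\end{abstract}

\section{Introduction}

Regularized optimal transport (OT) assigns to a cost matrix $C\in\mathbb{R}^{n\times n}$ the coupling $X$ of two given marginals that minimizes $\langle C,X\rangle+\gamma\sum_{i,j}\phi(X_{ij})$, where $\gamma>0$ and $\phi$ is strictly convex. \textit{Inverse Optimal Transport} (IOT) \cite{li2019,stuart2020} asks which cost explains an observed coupling $\hat X$. For the entropy, \cite{ma2020} expressed this question as a convex program. Bao, Li and Yang \cite{bly} extended that program to Bregman regularizers and added strongly convex penalties $R_1,R_2,R_3$. With $\psi=\phi^*$ and a set $\mathcal C$ of admissible costs, their problem reads
\begin{equation}\label{eqn:problem}
\min_{u,v\in\mathbb{R}^n,\ C\in\mathcal C} E_\lambda(u,v,C):=\sum_{i,j}\bigl(\psi(Y_{ij})-\hat X_{ij}Y_{ij}\bigr)+\lambda\bigl(R_1(u)+R_2(v)+R_3(C)\bigr),
\end{equation}
where $Y=(u\oplus v-C)/\gamma$ and $(u\oplus v)_{ij}=u_i+v_j$. Their IBCD method takes a Newton step in $u$, a Newton step in $v$ and a projected gradient step in $C$, each with Armijo backtracking. Their main theorem \cite[Theorem~2]{bly} states that the objective values converge Q-linearly and the iterates R-linearly.

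The proof in \cite{bly} first establishes a sufficient decrease lemma and a step size lemma. It then rewrites a sweep as a perturbed projected gradient step, bounds the three components of the perturbation, and invokes the error bound theory of \cite{luo1993}. The last stage can be shortened by the analysis of feasible descent methods in \cite{necoara2019}, although the reduction remains. For fixed step sizes or exact block minimization, \cite{li2018} bounds both the decrease and the remaining optimality gap in terms of the length of a sweep. More recently, \cite{bls} treated a related IOT algorithm by combining sufficient decrease, a subgradient bound and a Polyak--\L{}ojasiewicz inequality.

All of these arguments have to show that a short sweep certifies near-optimality. We avoid that step by comparing each update directly with a competitor. The underlying ideas are classical. Viewing Newton and projected steps as minimizers of quadratic models is standard \cite{tseng2009,bonettini}. Testing such a model on the segment toward the solution is a device of Nesterov \cite{nesterov2013}, used in \cite{lee2019} with variable metrics and a line search. Comparing a cyclic sweep with a full gradient step appears in \cite{beck2013} and \cite[Chapter~11]{beck2017}. Our contributions are the following:
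\begin{itemize}
\item[1.] \textbf{A Proof from One Inequality:} A single estimate (Lemma~\ref{lem:block}) covers all three blocks, and its sum over a sweep gives the theorem with an explicit rate. The projection enters only through its definition as a nearest point. No perturbation vector, residual, subgradient bound or error bound appears.
\item[2.] \textbf{The Role of Smoothness:} In \cite{bly}, Lipschitz continuity of $\nabla E_\lambda$ on the initial sublevel set is presented as a consequence of the assumptions and is used throughout the proof. It does not follow from them, and the theorem is false without it (Example~\ref{exm:counter}). We therefore list it as a hypothesis, and we add no other.
\end{itemize}

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:bcd} recalls the algorithm, proves the theorem and presents the example. Section~\ref{sec:conclusion} concludes.

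\section{Notations and Preliminaries}\label{sec:notation}

All norms are Euclidean (Frobenius for matrices), and $P_{\mathcal C}$ is the projection onto $\mathcal C$. We write $z=(u,v,C)$ and identify a vector in one block with its extension by zero to the other two. Let $f=E_\lambda$, with $f=+\infty$ if some $Y_{ij}\notin\operatorname{dom}\psi$. Put $\mathcal Z:=\mathbb{R}^n\times\mathbb{R}^n\times\mathcal C$ and, for the initial point $z^0\in\mathcal Z$,
\[
\mathcal S_0:=\{z\in\mathcal Z: f(z)\le f(z^0)\}.
\]
Conditions (A1)--(A4) below form \cite[Assumption~2]{bly}. Condition (A5) is the property asserted there in the paragraphs following Theorem~2. As in \cite{bly}, the Hessians called by the algorithm are understood to exist.

\begin{asmp}\label{asmp:main}
\leavevmode
\begin{itemize}
\item[(A1)] $\psi$ is a Legendre function (in particular proper, closed and convex), of class $C^2$ in the interior of its domain.
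\item[(A2)] This interior contains the entries of $\hat X$, and those of $Y$ at each iterate.
\item[(A3)] Each $R_i$ is real-valued, $C^1$ and strongly convex with modulus $\sigma_i>0$.
\item[(A4)] The set $\mathcal C\neq\emptyset$ is convex and closed.
\item[(A5)] $\nabla f$ exists and is $L$-Lipschitz on $\mathcal S_0$.
\end{itemize}
\end{asmp}

We take $L\ge1$ without loss of generality and set $\sigma:=\min\{1,\lambda\sigma_1,\lambda\sigma_2,\lambda\sigma_3\}$. Since $f$ is closed and $\sigma$-strongly convex, $\mathcal S_0$ is compact and contains the unique minimizer $z^*$ of $f$ over $\mathcal Z$, and
\begin{equation}\label{eqn:sc}
f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\frac{\sigma}{2}\|z'-z\|^2,\qquad \forall z\in\mathcal S_0,\ z'\in\mathcal Z.
\end{equation}
Denote $f^*=f(z^*)$. Applying \eqref{eqn:sc} at $z^*$, where the linear term is nonnegative, gives
\begin{equation}\label{eqn:growth}
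\frac{\sigma}{2}\|z-z^*\|^2\le f(z)-f^*,\qquad\forall z\in\mathcal Z.
\end{equation}

\begin{rmk}
Condition (A5) is automatic if $\operatorname{dom}\psi$ is open and the $\nabla R_i$ are locally Lipschitz, because $\nabla f$ is then locally Lipschitz on an open set containing the compact set $\mathcal S_0$. This covers the Boltzmann--Shannon, Burg, Fermi--Dirac and $\beta$-potential regularizers of \cite{bly} with quadratic penalties. If $\psi$ is finite at an endpoint of its domain, (A5) also requires the entries $Y_{ij}$ to avoid that endpoint on $\mathcal S_0$, both here and in the proof of \cite{bly}.
\end{rmk}

\section{Linear Convergence of Block Coordinate Descent}\label{sec:bcd}

\subsection{The Inexact Algorithm}

Algorithm~\ref{alg:ibcd} restates \cite[Algorithm~2]{bly} with one notation for all blocks.

\begin{algorithm}[h]
\caption{One sweep $z^k\mapsto z^{k+1}$ of IBCD}\label{alg:ibcd}
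\begin{algorithmic}[1]
\STATE $w\leftarrow z^k$.
\FOR{the blocks $u$, $v$, $C$, in this order}
\STATE Let $g$ be the gradient of $f$ at $w$ with respect to the block.
\STATE For $u$ and $v$, put $s(\alpha)=-\alpha H^{-1}g$, where $H$ is the block Hessian of $f$ at $w$.
\STATE For $C$, put $s(\alpha)=P_{\mathcal C}(C^k-\alpha g)-C^k$.
\STATE Accept the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(w+s(\alpha))\le f(w)+c_1\langle g,s(\alpha)\rangle$.
\STATE $w\leftarrow w+s(\alpha)$.
\ENDFOR
\STATE $z^{k+1}\leftarrow w$.
\end{algorithmic}
\end{algorithm}

Set $H=I$ for the $C$-block, and also whenever $g=0$, in which case the step is zero. At any $w\in\mathcal S_0$ we then have $\sigma I\preceq H\preceq LI$. Only the upper bound for a Newton block with $g\ne0$ needs comment. If $d$ lies in that block and $\langle g,d\rangle<0$, then $w+td\in\mathcal S_0$ for small $t>0$, so (A5) gives $\langle Hd,d\rangle\le L\|d\|^2$. This extends to all $d$ by a change of sign and continuity.

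\subsection{Convergence Analysis}

The following is \cite[Theorem~2]{bly} with an explicit rate, and with $c_1<1/2$ relaxed to $c_1<1$.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{asmp:main} holds, $\gamma,\lambda>0$ and $\beta,c_1\in(0,1)$. Then every line search in Algorithm~\ref{alg:ibcd} terminates, and for all $k\ge0$,
\[
f(z^{k+1})-f^*\le\rho\,\bigl(f(z^k)-f^*\bigr),\qquad
\|z^k-z^*\|^2\le\frac{2\rho^k}{\sigma}\bigl(f(z^0)-f^*\bigr),\qquad
\rho:=1-\frac{\beta c_1(1-c_1)\sigma^2}{4L^2}.
\]
In particular, the values converge Q-linearly and the iterates converge R-linearly.
\end{thm}

The proof rests on one lemma, which compares the accepted step with an arbitrary feasible step. Denote
\[
M:=\frac{L^2}{\beta(1-c_1)\sigma}.
\]

\begin{lem}[Block Comparison]\label{lem:block}
Under the hypotheses of Theorem~\ref{thm:main}, the update of a block from $w\in\mathcal S_0$ terminates with a step $s$ such that, for every $d$ in that block with $w+d\in\mathcal Z$,
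\begin{equation}\label{eqn:block}
f(w+s)-f(w)\le c_1\Bigl(\langle g,d\rangle+M\|d\|^2-\frac{\sigma}{2}\|s\|^2\Bigr).
\end{equation}
In particular, taking $d=0$ shows that $w+s\in\mathcal S_0$.
\end{lem}

\begin{proof}
In each block, the trial step $s=s(\alpha)$ minimizes $\langle g,d\rangle+\frac{1}{2\alpha}\langle Hd,d\rangle$ over the feasible $d$. Hence
\begin{equation}\label{eqn:model}
\langle g,s\rangle+\frac{\sigma}{2\alpha}\|s\|^2\le\langle g,d\rangle+\frac{L}{2\alpha}\|d\|^2 .
\end{equation}
For $d=0$ this says that $-\langle g,s\rangle\ge\frac{\sigma}{2\alpha}\|s\|^2$.

Suppose $\alpha$ is rejected. Then $s\ne0$, and the lower semicontinuous function $h(t):=f(w+ts)-c_1t\langle g,s\rangle$ satisfies $h(1)>h(0)$. It therefore attains its minimum over $[0,1]$ at some $t<1$. Since $h(t)\le h(0)$, the point $w+ts$ lies in $\mathcal S_0$. So $h'(t)$ exists and is nonnegative, and (A5) yields
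\[
L\|s\|^2\ge\langle\nabla f(w+ts)-\nabla f(w),s\rangle\ge-(1-c_1)\langle g,s\rangle\ge\frac{(1-c_1)\sigma}{2\alpha}\|s\|^2 .
\]
Thus only values $\alpha\ge(1-c_1)\sigma/(2L)$ can be rejected, and the search stops with $\beta(1-c_1)\sigma/(2L)\le\alpha\le1$. For this $\alpha$ we have $L/(2\alpha)\le M$, so \eqref{eqn:model} and the acceptance test give \eqref{eqn:block}.
\end{proof}

It remains to add the three comparisons.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:block}, all iterates and intermediate points exist and lie in $\mathcal S_0$. Let $\Delta=z^{k+1}-z^k$, and let $G$ collect the three block gradients used in the sweep. The first is evaluated at $z^k$ and the other two within distance $\|\Delta\|$ of $z^k$, so $\|G-\nabla f(z^k)\|\le\sqrt2L\|\Delta\|$.

Take $d=\theta(z^*-z^k)$ with $\theta=\sigma/(4M)\le1$. Each block of $d$ is feasible in Lemma~\ref{lem:block}, since $\mathcal Z$ is a product of convex sets and a block does not move before its turn. Summing \eqref{eqn:block} over the blocks, we obtain
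\begin{align*}
\frac{f(z^{k+1})-f(z^k)}{c_1}
&\le\langle\nabla f(z^k),d\rangle+M\|d\|^2+\Bigl(\sqrt2L\|\Delta\|\|d\|-\frac{\sigma}{2}\|\Delta\|^2\Bigr)\\
&\le\langle\nabla f(z^k),d\rangle+2M\|d\|^2\\
&=\theta\Bigl(\langle\nabla f(z^k),z^*-z^k\rangle+\frac{\sigma}{2}\|z^*-z^k\|^2\Bigr)
\le-\theta\bigl(f(z^k)-f^*\bigr).
\end{align*}
The second line holds because the bracket in the first is at most $L^2\|d\|^2/\sigma\le M\|d\|^2$, and the last inequality is \eqref{eqn:sc}. Since $1-c_1\theta=\rho$, this is the first estimate. The second follows from \eqref{eqn:growth}.
\end{proof}

The same computation gives the companion result \cite[Theorem~1]{bly} on exact alternating minimization, again under (A5).

\begin{coro}
Suppose $\psi$ is proper, closed and convex and (A3)--(A5) hold. If each block is minimized exactly, the estimates of Theorem~\ref{thm:main} hold with $\rho=1-\sigma^2/(64L^2)$.
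\end{coro}

\begin{proof}
The proof of Lemma~\ref{lem:block} applies to a projected gradient step ($H=I$) in any block. Take $\beta=c_1=1/2$, so that $M=4L^2/\sigma$. The exact step $s$ decreases $f$ at least as much, whence $f(w+s)-f(w)\le\frac12(\langle g,d\rangle+M\|d\|^2)$. Also $f(w+s)-f(w)\le-\frac\sigma2\|s\|^2$, by \eqref{eqn:growth} for the block subproblem. The average of these bounds implies \eqref{eqn:block} with prefactor $1/4$, and the proof of Theorem~\ref{thm:main} gives $\rho=1-\theta/4$.
\end{proof}

\subsection{Failure without a Lipschitz Gradient}

We close by showing that (A1)--(A4) alone imply neither conclusion of the theorem. This plays no part in the proof above. The example uses a near-kink in one coordinate to force short Armijo steps in another, a mechanism studied for nonsmooth functions in \cite{asl2020}.

\begin{exm}\label{exm:counter}
Define
\[
p(x):=x^2+\int_0^{|x|}\sum_{j\ge1}j^{-2}\min\{2^jt,1\}\,dt .
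\]
This function is even and $C^1$, $p(x)-x^2$ is convex, and $p'$ is concave on $[0,\infty)$ with $p'(0)=0$. Consequently
\begin{equation}\label{eqn:p}
p(x)\ge\tfrac12xp'(x)\ge x^2,\qquad\text{and}\qquad |p'(x)|\ge k^{-2}\ \text{ if } |x|\ge2^{-k},\ k\ge1.
\end{equation}
Choose $n=3$, $\psi(t)=t^2/2$, $\hat X_{ij}=1/9$, $\gamma=2$, $\lambda=1$, $\beta=9/10$ and $c_1=1/10$. Let $\mathcal C$ be spanned by two orthonormal matrices $A,B$ with zero row and column sums, and put
\[
R_1=R_2=\tfrac12\|\cdot\|^2,\qquad R_3(C)=\tfrac18\|C\|^2+p(\langle A,C\rangle)-\tfrac14\langle A,C\rangle^2 .
\]
Then (A1)--(A4) hold. Since $\mathcal C$ is orthogonal to $\hat X$ and to every $u\oplus v$,
\[
f(u,v,xA+yB)=f(u,v,0)+p(x)+y^2/4 .
\]
The minimizer thus has $x=y=0$. Starting from $x_0=y_0=1$, the $C$-updates are
\[
x_{k+1}=x_k-\alpha_kp'(x_k),\qquad y_{k+1}=(1-\alpha_k/2)\,y_k .
\]
At a point with $x\ne0$, put $\tau=\alpha p'(x)/x$. The acceptance test reads
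\[
\Bigl[p((1-\tau)x)-p(x)+\frac{\tau xp'(x)}{10}\Bigr]+\frac{\alpha y^2}{4}\Bigl[\frac{\alpha}{4}-\frac{9}{10}\Bigr]\le0 .
\]
The second bracket is negative. The first is convex in $\tau$ and vanishes at $\tau=0$. At $\tau=5/3$ it is at most $-p(x)/3+xp'(x)/6\le0$, by convexity of $p$ and \eqref{eqn:p}. So every trial with $\tau\le5/3$ passes. The accepted trial therefore has either $\alpha=1$ and $\tau\ge2$, or $\tau>5\beta/3=3/2$. In both cases $|x_{k+1}|\ge|x_k|/2$. Hence $|x_k|\ge2^{-k}$, and \eqref{eqn:p} gives
\[
\alpha_k\le k^2|x_{k+1}-x_k|,\qquad\forall k\ge1 .
\]
If $z^k\to z^*$ R-linearly, then $\sum_k\alpha_k<\infty$, so $y_k=\prod_{j<k}(1-\alpha_j/2)$ has a positive limit, a contradiction. By \eqref{eqn:growth}, which needs only strong convexity, the values cannot converge Q-linearly to $f^*$ either.
\end{exm}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have derived the linear convergence of IBCD from one comparison between each block step and a step toward the solution. Smoothness is used only inside $\mathcal S_0$, so rejected trial points may leave $\mathcal S_0$ or even the domain of $f$. The factor $\rho$ tends to $1$ as $\lambda\to0$, because the argument ignores the curvature of $\psi$. It would be useful to know whether an equally short argument gives a rate that is uniform in $\lambda$ for structured sets $\mathcal C$.

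\end{document}
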